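# ON THE EXACT AMOUNT OF NOISE IN BANDWIDTH SELECTION AT AN ARBITRARY SQUARE INTEGRABLE DENSITY

Claude

*Autonomous unpublished manuscript*

The accuracy with which data can locate the bandwidth minimizing integrated square error is determined, constant included, near each square integrable density. No smoothness of the density is assumed. The bound holds outside a set of sample sizes of arbitrarily small logarithmic density, and some exceptional set is unavoidable. Least squares cross-validation attains the bound.

*Key words and phrases.* Bandwidth, cross-validation, local asymptotic minimax bound, nonsmooth density.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the kernel estimator with bandwidth $h$ is
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).$$
Its integrated square error is $\Delta(h,f)=\|\hat f_h-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. The ideal bandwidth is the minimizer $\hat h_f$ of $\Delta(\cdot,f)$. Rudemo (1982) and Bowman (1984) proposed to replace it by the minimizer $\hat h_c$ of
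$$CV(h)=\|\hat f_h\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$
Stone (1984) showed that this loses nothing to first order, for any bounded density.

The second order theory is much less general. For $d=1$, Hall and Marron (1987a) proved that, over densities with a bounded second derivative, no selector $\hat h$ improves on the rates
$$\hat h/\hat h_f-1=O_p(n^{-1/10}),\qquad \Delta(\hat h,f)/\Delta(\hat h_f,f)-1=O_p(n^{-1/5}).\tag{1.1}$$
These are the rates of $\hat h_c$ at a smooth density (Hall and Marron (1987b)), and further smoothness does not improve them (Hall and Marron (1991)). Hall and Johnstone (1992) found the best constant for sufficiently smooth densities. Fan and Marron (1992) did the same for the minimizer of mean integrated square error.

All of these lower bounds concern smooth densities and rest on an explicit expansion of the bias. For densities with finitely many jumps or kinks, van Es (1992) showed that $\hat h_c$ converges faster than in (1.1), and the bounds above do not say whether his rates are best possible. Maillard (2021) studied the local behavior of cross-validation for series estimators, assuming monotone squared Fourier coefficients. For a general density the bias has no expansion, and the error curve may have several minima or a flat one.

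This paper finds the exact local minimax error at every square integrable density, in every dimension. The main observation is that, whatever $f$ may be, the error curve has a single well separated quadratic minimum at most sample sizes. At those sample sizes the answer for bounded $f$ is simple. If $h_n$ is the bandwidth that balances bias and variance, then the unavoidable relative error is of order $h_n^{d/2}$, and the unavoidable excess in integrated square error is of order $1/n$.

Section 2 states the bound and Section 3 comments on it. Section 4 shows that cross-validation attains it and that exceptional sample sizes do occur. Sections 5–9 and the Appendix contain the proofs.

## 2. Main theorem

Write $\tilde u(\omega)=\int e^{i\omega\cdot x}u(x)\,dx$, and let $\asymp$ mean that a ratio lies between two positive constants. Fix a density $f\in L^2$ and put
$$R=\|K\|^2,\qquad B(h)=\|K_h*f-f\|^2,\qquad M_n(h)=\frac{R}{nh^d}+B(h).$$
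The mean integrated square error is $M_n(h)-n^{-1}\|K_h*f\|^2$.

Assume that $K$ is even, and that $K$ and its partial derivatives of order up to $p+2$ are continuous and decrease faster than any power of $|x|$. Assume also that, for some integer $r\ge2$,
$$1-\tilde K(\omega)\asymp\min(|\omega|^r,1),\qquad\omega\in\mathbb R^d.\tag{2.1}$$
If $K$ is a probability density, (2.1) holds with $r=2$. Finally, assume one of the following.

**(A)** $p=d+1$, $\tilde K\ge0$, and $f$ is an arbitrary square integrable density.

**(B)** $p=0$, $f$ is bounded, and $B(h/a)\le B(h)/2$ for some $a>1$ and all small $h$.

Setting (A) is the main one, and includes the Gaussian kernel. Given (2.1), the condition $\tilde K\ge0$ says that $K$ is admissible in the sense of Cline (1988). Setting (B) allows more kernels, at the price of a mild condition on $f$.

The function $B$ is continuous and positive, with limits $0$ at zero and $\|f\|^2$ at infinity. So for large $n$, $M_n$ has a smallest minimizer $h_n$, and $h_n\to0$, $nh_n^d\to\infty$. Call $n$ *$\eta$-regular* if
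$$M_n(h)-M_n(h_n)\ge\frac\eta n\big(h^{-d/2}-h_n^{-d/2}\big)^2\quad\text{whenever }|\log(h/h_n)|\ge n^{-1/2}.\tag{2.2}$$
Let $\mathcal N_\eta$ be the set of such $n$.

Let $L(x)=-dK(x)-x\cdot\nabla K(x)$, so that $h\,\partial K_h/\partial h=L_h$. Define
$$\kappa_n=nh_n^{d+2}M_n''(h_n),\qquad \rho_n^2=4nh_n^{2d}\operatorname{var}_f[(L_{h_n}*f)(X_1)]+8h_n^d\|L\|^2\|f\|^2,$$
$$s_n=\frac{\rho_n}{\kappa_n},\qquad e_n=\frac{\rho_n^2}{2\kappa_nnh_n^d}.$$

Selectors may depend on $f$, but must work over a shrinking neighborhood of it. Let $\mathscr F_n(\lambda)$ consist of the densities $g=f[1+n^{-1/2}(\xi_1+\xi_2)]$ with
$$\sup|\xi_1|\le\lambda h_n^{-d/4},\qquad \sup|\xi_2|\le\lambda h_n^{-d/2},\qquad\int\xi_2^2f\le\lambda^2.$$
For these densities $g/f\to1$ uniformly. The bandwidths $\hat h_g$ and $\hat h_c$ are measurable choices of minimizers over all $h>0$, set equal to $1$ if there is no minimizer. Let $\Phi$ be the standard normal distribution function.

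**THEOREM 2.1.** *Let $z>0$, and let $\eta>0$ be such that $\mathcal N_\eta$ is infinite. With infima taken over all positive measurable functions $\hat h$ of the sample,*
$$\lim_{\lambda\to\infty}\liminf_{n\in\mathcal N_\eta}\ \inf_{\hat h}\sup_{g\in\mathscr F_n(\lambda)}P_g\left[\left|\frac{\hat h-\hat h_g}{\hat h_g}\right|>zs_n\right]=2[1-\Phi(z)],\tag{2.3}$$
$$\lim_{\lambda\to\infty}\liminf_{n\in\mathcal N_\eta}\ \inf_{\hat h}\sup_{g\in\mathscr F_n(\lambda)}P_g\big[\Delta(\hat h,g)-\Delta(\hat h_g,g)>z^2e_n\big]=2[1-\Phi(z)].\tag{2.4}$$
*For large $n\in\mathcal N_\eta$, $s_n\ge ch_n^{d/2}$ and $e_n\ge c/n$ with $c>0$. If $f$ is bounded, then $s_n\asymp h_n^{d/2}$ and $e_n\asymp1/n$.*

Condition (2.2) places no restriction on $f$, because of:

**THEOREM 2.2.** *There is an absolute constant $C$ such that, for every $f$ and $\eta$,*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N,\ n\notin\mathcal N_\eta}\frac1n\le\frac{C\eta}R.$$
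*If $B$ is regularly varying at zero with index $\alpha>0$, then some $\mathcal N_\eta$ contains all large $n$, and $\kappa_n\to Rd(d+\alpha)$.*

## 3. Remarks

**REMARK 3.1.** The main theorem of Hall and Marron (1987a), with $K$ symmetric as in their Section 1, is recovered as follows. Take $d=1$ and an infinitely differentiable, compactly supported $f$ whose second derivative is strictly within their bound. Then $B(h)\sim ch^4$, so (B) holds, all large $n$ are regular, $s_n\asymp n^{-1/10}$ and $e_n\asymp1/n$. Markov's inequality gives $\Delta(\hat h_g,g)=O_p(n^{-4/5})$ uniformly over $\mathscr F_n(\lambda)$.

The proof of the lower bound uses only the densities (8.1). For the present $f$, the function $\phi$ appearing there is bounded along with two derivatives, and $n^{-1/2}\zeta^{(j)}=O(n^{-1/20})$ for $j\le2$. So $g''\to f''$ uniformly, and these densities belong to their class. Now let $z\to0$.

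**REMARK 3.2.** Take the Gaussian kernel and the gamma density with shape $\beta>1/2$, for which $|\tilde f(\omega)|^2=(1+\omega^2)^{-\beta}$. Then $B(h)$ is asymptotic to a multiple of $h^{2\beta-1}$, $h^4\log(1/h)$ or $h^4$, according as $\beta$ is below, at or above $5/2$. All large $n$ are therefore regular, and the orders are these.

| Shape | $h_n$ | $s_n$ | $e_n$ |
|---|---|---|---|
| $1/2<\beta<1$ | $n^{-1/(2\beta)}$ | $n^{-1/4}$ | $n^{-3/2+1/(2\beta)}$ |
| $1\le\beta<5/2$ | $n^{-1/(2\beta)}$ | $n^{-1/(4\beta)}$ | $n^{-1}$ |
| $\beta=5/2$ | $(n\log n)^{-1/5}$ | $(n\log n)^{-1/10}$ | $n^{-1}$ |
| $\beta>5/2$ | $n^{-1/5}$ | $n^{-1/10}$ | $n^{-1}$ |

The first row uses $\operatorname{var}_f[(L_h*f)(X_1)]\asymp h^{3\beta-2}$. The upper bound is Lemma 6.2 with $q(h)\le Ch^{\beta-1}$. The lower bound follows by rescaling and Fatou's lemma, the squared mean being $O(h^{4\beta-2})$. The cases $\beta=1$ and $\beta=2$ have a jump and a kink, the two types of singularity considered by van Es (1992).

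**REMARK 3.3.** Under enough smoothness, Hall and Johnstone (1992) construct selectors that are less variable than $\hat h_c$. This is consistent with Theorem 2.1, since $\mathscr F_n(\lambda)$ contains small ripples of wavelength $h_n$, which such assumptions exclude. The theorem says that the gain cannot be uniform over $\mathscr F_n(\lambda)$ for large $\lambda$.

**REMARK 3.4.** Several tools used below come from earlier work. Replacing the random target by a quadratic functional is the idea of Hall and Johnstone (1992). Random local perturbations were used by Hall and Marron (1987a) and, for quadratic functionals, by Bickel and Ritov (1988). The identification of a likelihood ratio from its second moment follows the pattern of Janson (1995), and the martingale argument follows Hall (1984). Theorem 2.2 is a quantitative form of the classical principle that almost every linear tilt of a function has a nondegenerate minimum.

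## 4. A fuller picture

One selector, which uses no knowledge of $f$, attains the bound at every density.

**THEOREM 4.1.** *For each $\eta$ and $\lambda$, as $n\to\infty$ in $\mathcal N_\eta$, and uniformly over $g\in\mathscr F_n(\lambda)$,*
$$\frac{\hat h_c-\hat h_g}{s_n\hat h_g}\Rightarrow N(0,1),\qquad\frac{\Delta(\hat h_c,g)-\Delta(\hat h_g,g)}{e_n}\Rightarrow\chi_1^2\qquad\text{under }P_g.$$

The restriction on $n$ cannot be dropped, because at other sample sizes even consistency may be impossible.

**THEOREM 4.2.** *Let $d=1$. For every kernel allowed in Section 2 there are a bounded continuous density $f$ and constants $c,\lambda>0$ such that*
$$\limsup_{n\to\infty}\ \inf_{\hat h}\sup_{g\in\mathscr F_n(\lambda)}P_g\big[|\hat h/\hat h_g-1|>c\big]>0.$$

The exact minimax error at such sample sizes is not determined here.

## 5. Proof of Theorems 2.1 and 4.1

From now on $n$ is large, and $c,C$ are positive constants that may depend on $K,f,\eta,\lambda$. Put
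$$v=h_n^d,\qquad\varepsilon=v^{1/4},\qquad\rho=\rho_n,\qquad\kappa=\kappa_n.$$
The letter $g$ stands for an arbitrary sequence $g_n\in\mathscr F_n(\lambda)$, and $O_p,o_p$ refer to $P_g$. Since the sequence is arbitrary, all statements are uniform over $\mathscr F_n(\lambda)$. Define
$$T=\frac{2nv}\rho\Big[\frac1{n(n-1)}\sum_{i\ne j}L_{h_n}(X_i-X_j)-\frac1n\sum_i(L_{h_n}*f)(X_i)\Big],\qquad\vartheta(g)=E_gT.$$
The first lemma reduces bandwidth selection to estimation of $\vartheta(g)$. The second gives the lower bound for that problem.

**LEMMA 5.1.** *Along $\mathcal N_\eta$, $s_n\to0$, $T-\vartheta(g)\Rightarrow N(0,1)$, and*
$$\log(\hat h_c/\hat h_g)=s_n[T-\vartheta(g)+o_p(1)].\tag{5.1}$$
*If $0<z<z_1$, then with probability tending to one, for all $h$,*
$$\begin{aligned}|\log(h/\hat h_g)|\ge z_1s_n&\ \text{ implies }\ \Delta(h,g)-\Delta(\hat h_g,g)>z^2e_n,\\ |\log(h/\hat h_g)|\le zs_n&\ \text{ implies }\ \Delta(h,g)-\Delta(\hat h_g,g)<z_1^2e_n.\end{aligned}\tag{5.2}$$

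**LEMMA 5.2.** *For $z>0$, with the infimum taken over all statistics $\hat\vartheta$,*
$$\lim_{\lambda\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\sup_{g\in\mathscr F_n(\lambda)}P_g\big[|\hat\vartheta-\vartheta(g)|>z\big]\ge2[1-\Phi(z)].$$

These lemmas are proved in Sections 7 and 8.

Lemma 5.1 gives Theorem 4.1, and so the inequality "$\le$" in (2.3) and (2.4). For the reverse inequality, take any selector $\hat h$ and put $\hat\vartheta=T+s_n^{-1}\log(\hat h/\hat h_c)$. This statistic does not involve $g$. By (5.1),
$$s_n^{-1}\log(\hat h/\hat h_g)=\hat\vartheta-\vartheta(g)+o_p(1),$$
where the remainder does not depend on $\hat h$.

Let $z<z_1<z_2$. Outside an event of vanishing probability, $|\hat\vartheta-\vartheta(g)|>z_2$ implies $|\log(\hat h/\hat h_g)|\ge z_1s_n$. By (5.2) and $s_n\to0$, this in turn implies the events in both (2.3) and (2.4). Apply Lemma 5.2 at $z_2$ and let $z_2\downarrow z$. The stated orders of $s_n$ and $e_n$ follow from (6.1) and Lemma 6.3. □

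## 6. Statement of auxiliary lemmas

The lemmas of this section are proved in the Appendix. Except where stated, they do not require $n$ to be regular. Put
$$\mu_u(d\omega)=(2\pi)^{-d}|\tilde u(\omega)|^2d\omega,\qquad w(\omega)=\min(|\omega|^{2r},|\omega|^{-p}),\qquad w_0(\omega)=\min(1,|\omega|^{-p}),$$
$$q(h)=\inf_{\ell\ge0}\big(\ell+h^{-d/2}\|f1_{\{f>\ell\}}\|\big).$$
Then $q(h)\le\|f\|h^{-d/2}$, $q(h)\le\sup f$, and $q(h)=o(h^{-d/2})$ as $h\to0$.

The first lemma takes the place of a smoothness assumption. In setting (A) its first bound comes from the optimality of $h_n$ alone.

**LEMMA 6.1.** *For $0<h\le h_n$,*
$$\int w(h\omega)\,\mu_f(d\omega)\le\frac C{nh^d},\qquad\int w_0(h\omega)\,\mu_{g-f}(d\omega)\le\frac C{nh^{d/2}}.$$

**LEMMA 6.2.** *Let $\varpi$ be $w$ or $w_0$, and let $W\in L^1$ be even, with $\tilde W^2/\varpi$ bounded and integrable. For $u\in L^2$ and $h>0$, put $I=\int\varpi(h\omega)\mu_u(d\omega)$. Then*
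$$\sup|W_h*u|^2\le Ch^{-d}I,\qquad\int(W_h*u)^2f\le Cq(h)I.$$
*The hypothesis holds for $W=L$ with either weight.*

Let $\mathscr W$ be the linear span of $L$ and the real even Schwartz functions. The two lemmas give
$$c\varepsilon^2\le\rho\le C[v(1+q(h_n))]^{1/2}=o(\varepsilon),\tag{6.1}$$
$$nv\int[W_{h_n}*(g-f)]^2g\le Cv^{1/2}q(h_n)\to0,\qquad W\in\mathscr W.\tag{6.2}$$

Now write $h=h_ne^t$, let dots denote derivatives in $t$, and set
$$m(t)=nv[M_n(h)-M_n(h_n)],$$
$$F(t)=nv[\Delta(h,g)-\Delta(h_n,g)],\qquad F_c(t)=nv[CV(h)-CV(h_n)].$$
Thus $m\ge0$, $m(0)=\dot m(0)=0$ and $\ddot m(0)=\kappa$.

**LEMMA 6.3.** *On each compact set, $\ddot m$ is bounded uniformly in $n$. There is a function $\iota$, not depending on $n$, such that $\iota(\tau)\to0$ as $\tau\to0$ and $|\ddot m(t)-\kappa|\le\iota(\tau)$ for $|t|\le\tau$. Along $\mathcal N_\eta$, $\kappa\asymp1$.*

**LEMMA 6.4.** *Let $D$ be $F-m$ or $F_c-m$. Then*
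$$\sup_{t\in\mathbb R}\frac{|D(t)|}{1+m(t)+e^{-dt}}=O_p(\varepsilon).\tag{6.3}$$
*Uniformly on compact sets, $\dot D(t)$ and $\ddot D(t)$ have means $O(\varepsilon)$ and variances at most $Cv(1+q(h_n))=o(\varepsilon^2)$. If $g=f$, the means are $O(v)$.*

Finally, let $(u,u')_f=\int uu'f$ and $\Pi u=u-\int uf$. For $W\in\mathscr W$, let $\mathbf W^\circ$ be the integral operator on $L^2(f\,dx)$ with kernel $v^{1/2}W_{h_n}(x-y)$. Let $\mathbf W=\Pi\mathbf W^\circ\Pi$, and denote its kernel by $\mathbf W(x,y)$. Put
$$\phi=\frac{2n^{1/2}v}\rho\,\Pi(L_{h_n}*f),\qquad\gamma=\frac{2v^{1/2}}\rho,$$
$$T_1=n^{-1/2}\sum_i\phi(X_i),\qquad S(W)=\frac1{n-1}\sum_{i\ne j}\mathbf W(X_i,X_j).$$
Hoeffding's decomposition under $f$ and the definition of $\rho$ give
$$T=T_1+\gamma S(L),\qquad(\phi,\phi)_f+2\gamma^2\|f\|^2\|L\|^2=1.\tag{6.4}$$
By Lemmas 6.1 and 6.2, $\sup|\phi|\le C/\rho\le Cv^{-1/2}$.

**LEMMA 6.5.** *For $W,W'\in\mathscr W$, the operator norm $\|\mathbf W\|_{\rm op}$ tends to zero, and $\operatorname{tr}(\mathbf W\mathbf W')\to\|f\|^2\int WW'$. Along any subsequence on which $(\phi,\phi)_f\to I_0$, and for each real $\theta$,*
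$$\theta T_1+S(W)-E_g[\theta T_1+S(W)]\Rightarrow N\big(0,\ \theta^2I_0+2\|f\|^2\|W\|^2\big).$$

## 7. Proof of Lemma 5.1

By (6.1) and Lemma 6.3, $c\varepsilon^2\le s_n=o(\varepsilon)$. The limit law of $T-\vartheta(g)$ follows from (6.4) and Lemma 6.5, on passing to subsequences along which the bounded sequence $\gamma$ converges.

Fix $0<\tau\le1$. For $|t|\ge\tau$, (2.2) gives $m(t)\ge\eta(e^{-dt/2}-1)^2$, and hence $1+m(t)+e^{-dt}\le C_\tau m(t)$. By (6.3), with probability tending to one,
$$\min[F(t),F_c(t)]\ge m(t)/2\ge c_\tau>0\quad\text{for all }|t|\ge\tau.\tag{7.1}$$
Both criteria vanish at zero. So their minimizers $\hat t_g=\log(\hat h_g/h_n)$ and $\hat t_c=\log(\hat h_c/h_n)$ exist with probability tending to one, and are $o_p(1)$.

By Lemma 6.4, $\int_{-1}^1(\ddot D-E_g\ddot D)^2dt=o_p(\varepsilon^2)$. The Cauchy–Schwarz inequality then gives, uniformly in $t,t'\in[-1,1]$,
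$$|\dot D(t)-\dot D(t')|\le C\varepsilon|t-t'|+o_p(\varepsilon)|t-t'|^{1/2}\le o_p(1)(|t-t'|+s_n).$$
Together with Lemma 6.3 this shows that, for $t,t'\in[-\tau,\tau]$,
$$|\dot F(t)-\dot F(t')-\kappa(t-t')|\le\iota(\tau)|t-t'|+o_p(1)(|t-t'|+s_n),\tag{7.2}$$
and likewise for $F_c$. Since $\dot F_c(\hat t_c)=0$ and $\dot F_c(0)=O_p(\varepsilon)$, it follows that $\hat t_c=O_p(\varepsilon)$.

Next consider
$$Y(t)=\dot F(t)-\dot F_c(t)=2nv\Big[\frac1{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j)-\frac1n\sum_i(L_h*g)(X_i)\Big].$$
This has mean zero, so Lemma 6.4 gives $E_g\int_{|t|\le A\varepsilon}|\dot Y|\,dt=o(\varepsilon^2)$ for each fixed $A$. Hence $Y(\hat t_c)=Y(0)+o_p(\rho)$. Moreover,
$$T-Y(0)/\rho=\frac{2v}\rho\sum_i[L_{h_n}*(g-f)](X_i)$$
has mean $\vartheta(g)$, and its variance tends to zero by (6.1) and (6.2). Therefore
$$\dot F(\hat t_c)-\dot F(\hat t_g)=Y(\hat t_c)=\rho[T-\vartheta(g)+o_p(1)].$$
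Since $\tau$ is arbitrary, comparison with (7.2) proves (5.1).

Integrating (7.2) from $\hat t_g$ gives, for $|t|\le\tau$,
$$\big|F(t)-F(\hat t_g)-\tfrac12\kappa(t-\hat t_g)^2\big|\le[\iota(\tau)+o_p(1)](t-\hat t_g)^2+o_p(s_n^2).$$
Now $nve_n=\kappa s_n^2/2\to0$. So (5.2) follows on taking $\tau$ small and using (7.1) for $|t|\ge\tau$. □

## 8. Proof of Lemma 5.2

The proof constructs $k$ mixtures which behave asymptotically like equally spaced members of a normal location family.

Fix $z_1>z$ and an integer $k$, and put $\theta_j=2z_1j$ for $1\le j\le k$. By (6.4), $\gamma\le\gamma^*=(2\|f\|^2\|L\|^2)^{-1/2}$. It is enough to work along a subsequence on which $\gamma\to\bar\gamma$ and $(\phi,\phi)_f\to I_0$, provided that $\lambda$ is chosen independently of the subsequence.

*The priors.* Choose a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$, such that the function $V$ defined by $\tilde V=\chi^2\tilde L$ satisfies $\int LV>(z/z_1)\|L\|^2$. Let $A=1+\theta_k\gamma^*\sup|\tilde L|$, and define $V^0$ by $\tilde V^0=A\chi^2$. For $\theta\in\{\theta_1,\dots,\theta_k\}$ put
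$$W^\theta=V^0+\theta\bar\gamma V,\qquad\tilde\psi=\chi\,[2(A+\theta\bar\gamma\tilde L)]^{1/2}.$$
Then $\psi*\psi=2W^\theta$. The function $\psi$ is real and even, with Schwartz seminorms bounded uniformly in $\bar\gamma\in[0,\gamma^*]$.

Take $\ell>0$ so small that $\chi$ is supported in $(-\pi/\ell,\pi/\ell)^d$. Poisson's summation formula gives
$$\ell^d\sum_{\nu\in\mathbb Z^d}\psi(x-\ell\nu)\psi(y-\ell\nu)=2W^\theta(x-y).$$
With independent symmetric random signs $\tau_\nu$, define
$$\zeta(x)=v^{-1/4}\ell^{d/2}\sum_\nu\tau_\nu\psi(x/h_n-\ell\nu),\qquad\xi=\Pi\zeta+\theta\phi,\qquad g=f(1+n^{-1/2}\xi).\tag{8.1}$$
We have $\int\xi f=0$, $\sup|\zeta|\le Cv^{-1/4}$, $\sup|\phi|\le Cv^{-1/2}$ and $(\phi,\phi)_f\le1$. So every such $g$ belongs to $\mathscr F_n(\lambda)$, for a $\lambda$ that does not depend on the subsequence. The covariance operator of $\xi$ in $L^2(f\,dx)$ is $2\mathbf W^\theta$. Let $Q_\theta$ be the resulting mixture law of the sample, and let $\Lambda_\theta=dQ_\theta/dP_f$.

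*The means.* For $W\in\mathscr W$, we have $E_gT_1=(\phi,\xi)_f$ and $E_gS(W)=(\mathbf W\xi,\xi)_f$. By Lemma 6.5, the terms $(\phi,\Pi\zeta)_f$, $(\mathbf W\phi,\Pi\zeta)_f$ and $(\mathbf W\phi,\phi)_f$ tend to zero in mean square. The term $(\mathbf W\Pi\zeta,\Pi\zeta)_f$ is a quadratic form in the signs. Its mean is $2\operatorname{tr}(\mathbf W\mathbf W^\theta)$, and its variance is at most $8\|\mathbf W\|_{\rm op}^2\operatorname{tr}[(\mathbf W^\theta)^2]\to0$. Thus, in prior probability,
$$E_gT_1\to\theta I_0,\qquad E_gS(W)\to2\|f\|^2\int WW^\theta.\tag{8.2}$$
In particular, by (6.4),
$$\vartheta(g)\to\vartheta_0+\beta\theta,\qquad\beta=I_0+2\bar\gamma^2\|f\|^2\int LV>z/z_1,\tag{8.3}$$
where $\vartheta_0$ does not depend on $\theta$.

*The likelihood ratios.* Put $S_\theta=\theta T_1+S(W^\theta)$ and $\sigma_\theta^2=\theta^2I_0+2\|f\|^2\|W^\theta\|^2$. By Lemma 6.5 and (8.2), the limit law of $S_\theta$ is $N(0,\sigma_\theta^2)$ under $P_f$ and $N(\sigma_\theta^2,\sigma_\theta^2)$ under $Q_\theta$.

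If $\xi'$ is an independent copy of $\xi$, then
$$E_f\Lambda_\theta^2=E[1+n^{-1}(\xi,\xi')_f]^n\le E\exp(\xi,\xi')_f.$$
Since $\cosh x\le e^{x^2/2}$, the right side can only increase when the signs are replaced by standard normal variables, first in $\xi$ and then in $\xi'$. Let $l_i\ge0$ be the eigenvalues of $2\mathbf W^\theta$, and let $\phi_i$ be the coordinates of $\phi$ in a corresponding orthonormal basis. By Lemma 6.5, $\max l_i\to0$ and $\sum l_i^2\to4\|f\|^2\|W^\theta\|^2$. Evaluating the Gaussian integral one coordinate at a time gives
$$E_f\Lambda_\theta^2\le\prod_i(1-l_i^2)^{-1/2}\exp\Big(\frac{\theta^2\phi_i^2}{1-l_i}\Big)\to\exp(\sigma_\theta^2).\tag{8.4}$$

Let $\Gamma_a(s)=\min\{\exp(s-\sigma_\theta^2/2),a\}$, and let $Z$ be standard normal. Expanding the square and using the two limit laws of $S_\theta$,
$$\limsup_nE_f[\Lambda_\theta-\Gamma_a(S_\theta)]^2\le e^{\sigma_\theta^2}-2E\Gamma_a(\sigma_\theta^2+\sigma_\theta Z)+E\Gamma_a(\sigma_\theta Z)^2.$$
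Both expectations on the right tend to $\exp(\sigma_\theta^2)$ as $a\to\infty$. Hence
$$\Lambda_\theta-\exp(S_\theta-\sigma_\theta^2/2)\to0\quad\text{in }P_f\text{-probability}.\tag{8.5}$$

*The bound.* For any statistic $\hat\vartheta$, the events $\mathscr E_j=\{|\hat\vartheta-\vartheta_0-\beta\theta_j|<\beta z_1\}$ are disjoint. Since $\beta z_1>z$, (8.3) gives
$$\inf_{g\in\mathscr F_n(\lambda)}P_g\big[|\hat\vartheta-\vartheta(g)|\le z\big]\le\frac1k\sum_jQ_{\theta_j}(\mathscr E_j)+o(1)\le\frac1kE_f\max_j\Lambda_{\theta_j}+o(1).\tag{8.6}$$
Under $P_f$, the pair $(S(V^0),\,T_1+\bar\gamma S(V))$ has a centered normal limit $(Z_0,Z_1)$, by Lemma 6.5. The variance $\sigma^2$ of $Z_1$ is at most $1$, because $\|V\|\le\|L\|$. By (8.5), and the uniform integrability supplied by (8.4),
$$\begin{aligned}E_f\max_j\Lambda_{\theta_j}&\to E\max_j\exp(Z_0+\theta_jZ_1-\sigma_{\theta_j}^2/2)\\&=\int\max_j\Phi'(x-\theta_j\sigma)\,dx=1+(k-1)[2\Phi(z_1\sigma)-1].\end{aligned}$$
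The first equality is the change of measure with density $\exp(Z_0-\frac12\operatorname{var}Z_0)$. So the upper limit of (8.6) is at most $k^{-1}+2\Phi(z_1)-1$. Let $k\to\infty$ and $z_1\downarrow z$. □

## 9. Proofs of Theorems 2.2 and 4.2

Define $M_x$ and $h_x$ for large real $x$ as for integers, and put $k(x)=h_x^{-d}$. Adding the optimality inequalities at two values of $x$ shows that $k(x)$ is nondecreasing. Also $1\le k(x)\le x$ for large $x$.

**PROOF OF THEOREM 2.2.** Let $\Psi(y)=\log k(e^y)$ and $A\ge1$. Call $y$ *good* if $|\Psi(y')-\Psi(y)|\le A|y'-y|$ whenever $|y'-y|\le1$.

The Hardy–Littlewood inequality (see Stein (1970)) states that, for a finite measure $\mu$ on the line, the set of $y$ with $\mu[y-s,y+s]>As$ for some $s>0$ has length at most $C_0\mu(\mathbb R)/A$, where $C_0$ is absolute. Apply this to $d\Psi$, restricted to $[y_0-2,\log N+3]$ for a large fixed $y_0$. It shows that the points of $[y_0,\log(N+1)]$ which are not good have total length at most $C_0(\log N+3)/A$.

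Suppose that $[\log n,\log(n+1)]$ contains a good point. Given $h$, write $k=h^{-d}=k(n)e^u$ and $\bar u=\min(|u|,1)$, and assume $|u|\ge n^{-1/2}$. Take $x=n\exp[\operatorname{sgn}(u)\bar u/(4A)]$. For large $n$,
$$|\log k(x)-\log k(n)|\le\bar u/4+2A/n\le\bar u/2.$$
Use first the optimality of $h_n$ and then that of $h_x$ to get
$$M_n(h)-M_n(h_n)\ge M_n(h)-M_n(h_x)\ge R\Big(\frac1n-\frac1x\Big)[k-k(x)].$$
If $u>0$, the last two factors are at least $\bar u/(8An)$ and $k\bar u/4$. If $u<0$, both are negative, with absolute values at least $\bar u/(4An)$ and $k(n)\bar u/8$. In either case,
$$M_n(h)-M_n(h_n)\ge\frac{R\bar u^2\max\{k,k(n)\}}{32An}\ge\frac R{32An}\big[k^{1/2}-k(n)^{1/2}\big]^2.$$
So $n\in\mathcal N_\eta$ with $\eta=R/(32A)$. Each large $n\notin\mathcal N_\eta$ therefore accounts for an interval, of length asymptotic to $1/n$, that contains no good point. This proves the first assertion for $\eta\le R/32$, and for larger $\eta$ it is trivial.

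Now let $B$ be regularly varying with index $\alpha>0$. Then $B(h/a)\le B(h)/2$ for some $a>1$ and all small $h$. The inequality $M_n(h_n)\le M_n(h_n/a)$ gives
$$nvB(h_n)\le2Ra^d.\tag{9.1}$$
If $nvB(h_n)\to\beta$ along a subsequence, then
$$m(t)\to R(e^{-dt}-1)+\beta(e^{\alpha t}-1)$$
locally uniformly. The limit is nonnegative, which forces $\beta=dR/\alpha$, so the whole sequence converges. The limit is strictly convex, with second derivative $Rd(d+\alpha)$ at zero. By Lemma 6.3, $\kappa$ converges to this value, and $m(t)\ge ct^2$ on any fixed interval $[-t_0,t_0]$.

For $t<-t_0$, use $m(t)\ge Re^{-dt}-C$. For $t>t_0$, (2.1) and Plancherel's formula give $B(h_ne^t)\ge c_1B(h_ne^{t_0})$, with $c_1$ depending only on $K$. So $m(t)\ge1$ there if $t_0$ is large. These three bounds imply (2.2) for some $\eta>0$. □

**PROOF OF THEOREM 4.2.** Let $f_0(x)=(1-\cos x)/(\pi x^2)$, whose Fourier transform is supported in $[-1,1]$. For $a\ge4$, define the density
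$$f(x)=f_0(x)\Big[1+\sum_{i\ge1}a^{-i}\cos(a^ix)\Big].$$
The terms have disjoint spectra. With $b=(1-\tilde K)^2$, Plancherel's formula and dominated convergence give, as $j\to\infty$,
$$a^{2j}B(ua^{-j})\to B_\infty(u)=\tfrac12\|f_0\|^2\sum_{i\in\mathbb Z}a^{-2i}b(a^iu),$$
locally uniformly in $u>0$. Hence $B(h)\asymp\min(h^2,1)$. It follows that (B) holds, and that all minimizers of $M_x$ are of order $x^{-1/3}$.

*Two minima.* The function $k\mapsto b(1/k)$ is $1+O(k^2)$ at zero and tends to $0$ at infinity, so it is not convex. Since $B_\infty\to\frac12\|f_0\|^2b$ pointwise as $a\to\infty$, we may fix $a$ so that $B_\infty(1/k)$ is not convex either. It then lies strictly above one of its chords for $1/k$ in some interval $[u_1,u_2]$, where $u_1<u_2$. The same holds for $a^{2j}B(a^{-j}/k)$ when $j$ is large.

The variance term of $M_x$ is linear in $1/h$, so no $M_x$ has a minimizer in $a^{-j}[u_1,u_2]$. The monotone function $h_x$ must therefore jump across this interval at some point $x_j$. By continuity, its one-sided limits $h^-\le u_1a^{-j}$ and $h^+\ge u_2a^{-j}$ both minimize $M_{x_j}$.

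Take $n=\lceil x_j\rceil$. Then $h^\pm\asymp h_n\asymp a^{-j}\asymp n^{-1/3}$, and $m=O(1/n)$ at the points $t^\pm=\log(h^\pm/h_n)$. Since $B(h)\asymp\min(h^2,1)$, there is a fixed $t_0\ge|t^\pm|$ such that $1+m(t)+e^{-t}\le Cm(t)$ for $|t|\ge t_0$. By (6.3), $P_g[|\hat t_g|\le t_0]\to1$ for every $\lambda$.

*Two densities.* By (2.1) and Taylor's theorem, $\tilde K$ is strictly decreasing on some interval $[0,\omega_0]$. Let $\Omega=a^{j-i_0}$, where $i_0$ is fixed and so large that $\Omega h_ne^{t_0}\le\omega_0$. Put
$$g_\theta(x)=f(x)+\theta n^{-1/2}f_0(x)\cos(\Omega x).$$
Then $g_\theta\in\mathscr F_n(2|\theta|)$, and $\int(f-g_\theta)^2/g_\theta=O(1/n)$. So the Cauchy–Schwarz inequality gives, for all events $\mathscr E$,
$$P_f(\mathscr E)^2\le C_\theta P_{g_\theta}(\mathscr E).\tag{9.2}$$
In particular $P_f[|\hat t_{g_\theta}|\le t_0]\to1$.

Now work under $P_f$. The empirical characteristic function has standard deviation at most $n^{-1/2}$, so Plancherel's formula gives, uniformly in $|t|\le t_0$,
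$$\int\hat f_h(x)f_0(x)\cos(\Omega x)\,dx=\frac{\|f_0\|^2}{2\Omega}[\tilde K(h\Omega)+o(1)]+O_p(n^{-1/2}).$$
Hence, up to a term that does not depend on $t$,
$$nv\Delta(h,g_\theta)=m(t)+D(t)-\theta\beta_nv^{1/2}[\tilde K(h\Omega)+o_p(1)],$$
where $\beta_n=(nv)^{1/2}\|f_0\|^2/\Omega\asymp1$ and $D=F-m$ is computed at $g=f$. By Lemma 6.4, $\sup_{|t|\le t_0}|D|=O_p(v^{1/2})$. For $\theta>0$, comparison of the minima with the values at $t^-$ and $t^+$ yields
$$\tilde K(\hat h_{g_\theta}\Omega)\ge\tilde K(h^-\Omega)-\theta^{-1}O_p(1)-o_p(1),$$
$$\tilde K(\hat h_{g_{-\theta}}\Omega)\le\tilde K(h^+\Omega)+\theta^{-1}O_p(1)+o_p(1),$$
where the $O_p(1)$ terms do not involve $\theta$.

Fix $u_1<u_1'<u_2'<u_2$. For a large fixed $\theta$ and all large $j$, the event
$$\hat h_{g_\theta}\le u_1'a^{-j}\quad\text{and}\quad\hat h_{g_{-\theta}}\ge u_2'a^{-j}$$
has $P_f$-probability at least $1/2$. Choose $c>0$ with $(1+c)u_1'<(1-c)u_2'$. On this event, any $\hat h$ has relative error greater than $c$ for one of $g_{\pm\theta}$. So one of the two error events has $P_f$-probability at least $1/4$, and (9.2) completes the proof. □

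## APPENDIX

### Proofs of the lemmas in Section 6

Let $\partial=\omega\cdot\nabla$, $J=K*K$ and $b=(1-\tilde K)^2$, so that $B(h)=\int b(h\omega)\mu_f(d\omega)$. The function $1-\tilde K$ is smooth and vanishes to order $r$ at zero. For $j\le2$, $\partial^j\tilde K$ and $\partial^j\tilde J$ are Fourier transforms of continuous, rapidly decreasing functions with $p$ integrable derivatives. Hence, for $j=1,2$,
$$\begin{gathered}b\asymp\min(|\omega|^{2r},1),\qquad|b-1|\le C_1|\omega|^{-p},\qquad|\partial^jb|\le Cw,\\|\partial^j\tilde K|+|\partial^j\tilde J|\le C\min(|\omega|^r,|\omega|^{-p}).\end{gathered}\tag{A.1}$$
The four kernels $W$ with $\tilde W=\partial^j\tilde K$ or $\partial^j\tilde J$, $j=1,2$, therefore satisfy the hypothesis of Lemma 6.2 for both weights. When $p=0$, the integrability comes from $W\in L^2$. One of these four kernels is $L$.

**PROOF OF LEMMA 6.1.** In setting (B), $w(h\omega)\le Cb(h_n\omega)$ for $h\le h_n$. The first bound then follows from (9.1), whose proof used only $B(h/a)\le B(h)/2$.

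In setting (A), $0\le b\le1$. Let $U$ be a random variable with $P(U\le u)=(u/u_0)^p$ for $0\le u\le u_0$. Since $p>d$, $EU^{-d}$ is finite. The optimality of $h_n$ gives
$$B(h_n)-EB(Uh)\le\frac{R\,EU^{-d}}{nh^d}.$$
So it is enough to choose $u_0$ such that, for all $\omega$ and $h\le h_n$,
$$b(h_n\omega)-Eb(Uh\omega)\ge cw(h\omega).\tag{A.2}$$
Take $y_1>0$ such that $b\le1/2$ on $|\omega|\le y_1$. Take $y_2\ge1$ with $y_2^p\ge4C_1$, and let $u_0\le y_1/y_2$. Write $y=|h\omega|$. If $y\ge y_2$, then
$$1-Eb(Uh\omega)\ge\tfrac12P(Uy\le y_1)\ge\tfrac12(y_2/y)^p\ge2C_1y^{-p},$$
while $b(h_n\omega)\ge1-C_1y^{-p}$. If $y\le y_2$, then $b(h_n\omega)\ge c(y/y_2)^{2r}$, while $Eb(Uh\omega)\le C(u_0y)^{2r}$. So (A.2) holds when $u_0$ is small.

For the second bound, treat the two parts of $g-f$ separately. First, $\|n^{-1/2}f\xi_1\|^2\le C/(nv^{1/2})\le C/(nh^{d/2})$. In setting (B), $\|n^{-1/2}f\xi_2\|^2\le C/n$. In setting (A), $w_0$ is bounded by a multiple of $(1+|\omega|^2)^{-(d+1)/2}$, which is a multiple of the Fourier transform of $e^{-|x|}$. The contribution of $\xi_2$ is then at most
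$$\frac C{nh^d}\iint e^{-|x-y|/h}|\xi_2(x)\xi_2(y)|f(x)f(y)\,dx\,dy\le\frac C{nh^{d/2}}\|f\|\int\xi_2^2f,$$
by $2|\xi_2(x)\xi_2(y)|\le\xi_2(x)^2+\xi_2(y)^2$ and the Cauchy–Schwarz inequality. □

**PROOF OF LEMMA 6.2.** Let $\varphi=W_h*u$. Plancherel's formula gives $\|\varphi\|^2\le CI$. Fourier inversion and the Cauchy–Schwarz inequality give $\sup\varphi^2\le CIh^{-d}\int\tilde W^2/\varpi$. Finally, for every $\ell\ge0$,
$$\int\varphi^2f\le\ell\|\varphi\|^2+\sup|\varphi|\cdot\|\varphi\|\cdot\|f1_{\{f>\ell\}}\|.\qquad\square$$

**PROOF OF LEMMA 6.3.** We have
$$\ddot m(t)=Rd^2e^{-dt}+nv\int(\partial^2b)(h_ne^t\omega)\,\mu_f(d\omega).$$
Boundedness on compact sets follows from (A.1) and Lemma 6.1. On bounded sets of $\omega$, $|\partial^3b|\le Cw$. At infinity, $\partial^2b=o(|\omega|^{-p})$ by the Riemann–Lebesgue lemma. Hence
$$\sup_{\omega\ne0}\frac{|(\partial^2b)(e^t\omega)-(\partial^2b)(\omega)|}{w(\omega)}\to0\quad\text{as }t\to0,$$
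and Lemma 6.1 supplies $\iota$. Taking $t=n^{-1/2}$ in (2.2) now gives $\kappa\ge\eta d^2/2-o(1)$ along $\mathcal N_\eta$. □

**PROOF OF LEMMA 6.4.** Recall that $h=h_ne^t$. For $t\le0$, put $\varpi_t(\omega)=w(h\omega)$ and $G(t)=e^{-dt}$. For $t>0$, put
$$\varpi_t(\omega)=\min(|h\omega|^{2r},1,|h_n\omega|^{-p}),\qquad G(t)=1+nv\int\varpi_t\,d\mu_f.$$
In both cases $w(h\omega)\le\varpi_t(\omega)$ and $G(t)\ge\max(1,e^{-dt})$. Also, $G$ does not decrease as $t$ moves away from zero.

For $t>0$, consider $|h_n\omega|\le1$ and $|h_n\omega|>1$ separately. In each case (A.1) gives
$$|b(h\omega)-b(h_n\omega)|\le C\varpi_t(\omega),\qquad c\varpi_t(\omega)\le b(h\omega)-b(h_n\omega)+Cw(h_n\omega).\tag{A.3}$$
Integrate the second inequality against $\mu_f$, and use Lemma 6.1 and $nv[B(h)-B(h_n)]\le m(t)+R$. This shows that, for all $t$,
$$G(t)\le C[1+m(t)+e^{-dt}].\tag{A.4}$$

Since $\varpi_t(\omega)\le w_0(\min(h,h_n)\omega)$, Lemma 6.1 gives
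$$nv\int\varpi_t\,d\mu_f\le CG(t),\qquad nv\int\varpi_t\,d\mu_{g-f}\le C\varepsilon^2G(t).$$
By the Cauchy–Schwarz inequality,
$$nv\int\varpi_t\,d|\mu_g-\mu_f|\le C\varepsilon G(t),\qquad nv\int\varpi_t\,d\mu_g\le CG(t).\tag{A.5}$$

For either choice of $D$,
$$E_gD(t)=nv\int[b(h\omega)-b(h_n\omega)](\mu_g-\mu_f)(d\omega)-v\big[\|K_h*g\|^2-\|K_{h_n}*g\|^2\big].$$
The last term and its first two derivatives are $O(v)$, uniformly in $t$. So (A.1) and (A.5) give $|E_g\dot D|+|E_g\ddot D|\le C\varepsilon G$. We also have $|E_gD|\le C\varepsilon G$, by integration when $t\le0$ and by (A.3) and (A.5) when $t>0$.

By Hoeffding's decomposition under $g$, the centered parts of $\dot D$ and $\ddot D$ are $nv$ times linear combinations, with bounded coefficients, of two kinds of term. The first is the centered sample mean of $W_h*g$. The second is the degenerate $U$-statistic obtained from $W_h(x-y)$. In both, $W$ is one of the four kernels listed after (A.1).

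Since $g\le2f$, Lemma 6.2 and (A.5) bound the variance of the first kind by $Cq(h)G(t)/(n^2v)$. The variance of the second is at most $Cn^{-2}\|W_h\|^2\|g\|^2$. Therefore
$$\operatorname{var}_g\dot D(t)+\operatorname{var}_g\ddot D(t)\le Cv[q(h)G(t)+e^{-dt}].$$
On compact sets $G$ is bounded and $q(h)\le Cq(h_n)$. This proves the assertions about means and variances.

Finally, $vq(h)\le C\varepsilon^2e^{-dt/2}$. Since $D(0)=0$ and $G$ is monotone on each side of zero,
$$E_g\sup_t\frac{|D(t)-E_gD(t)|}{G(t)}\le\int\frac{[\operatorname{var}_g\dot D(t)]^{1/2}}{G(t)}\,dt\le C\varepsilon\int e^{-d|t|/4}\,dt.$$
With (A.4) and the bound on $E_gD$, this proves (6.3). □

**PROOF OF LEMMA 6.5.** Splitting $f$ at a level $\ell$ shows that $\sup(|W_h|*f)\le Cq(h)$. Schur's test then gives $\|\mathbf W^\circ\|_{\rm op}\le Cv^{1/2}q(h_n)\to0$. By continuity of translation in $L^2$,
$$\operatorname{tr}(\mathbf W^\circ\mathbf W'^\circ)=\int W(u)W'(u)\int f(x)f(x-h_nu)\,dx\,du\to\|f\|^2\int WW'.$$
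The operator $\mathbf W-\mathbf W^\circ$ has rank at most two and norm tending to zero, so its Hilbert–Schmidt norm also tends to zero. This proves the first two assertions.

Let $H(x,y)$ be $v^{1/2}W_{h_n}(x-y)$, centered in each variable under $g$. Since $g/f\to1$ uniformly, the same argument shows that $E_gH(X_1,X_2)^2\to\|f\|^2\|W\|^2$, and that the operator $H$ on $L^2(g\,dx)$ has norm tending to zero. Put $u=\theta(\phi-\int\phi g)$, so that $E_gu^2\to\theta^2I_0$. Both $u$ and $H$ are bounded by $Cv^{-1/2}=o(n^{1/2})$, and so $E_gu^4+E_gH^4=o(n)$.

By (6.2), the linear term in Hoeffding's decomposition of $S(W)$ under $g$ is $o_p(1)$. The centered statistic is thus $\sum_i\delta_i+o_p(1)$, where
$$\delta_i=n^{-1/2}u(X_i)+\frac2{n-1}\sum_{j<i}H(X_i,X_j)$$
are martingale differences. They satisfy
$$\sum_iE_g\delta_i^2\to\theta^2I_0+2\|f\|^2\|W\|^2,\qquad\sum_iE_g\delta_i^4\le Cn^{-1}(E_gu^4+E_gH^4)\to0.$$
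Let $H_2$ be the kernel of the square of the operator $H$. Then
$$E_g[\delta_i^2\mid X_1,\dots,X_{i-1}]=\frac{E_gu^2}n+\frac4{n^{1/2}(n-1)}\sum_{j<i}(Hu)(X_j)+\frac4{(n-1)^2}\sum_{j,l<i}H_2(X_j,X_l).$$
Uniformly in $i$, the variance of this expression is at most
$$Cn^{-2}\big[\|H\|_{\rm op}^2(E_gu^2+E_gH^2)+n^{-1}E_gH^4\big]=o(n^{-2}).$$
So the sum of the conditional variances converges in probability to $\theta^2I_0+2\|f\|^2\|W\|^2$.

The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) states that the row sums of a martingale difference array converge to $N(0,\sigma^2)$ if the summed conditional variances converge in probability to the constant $\sigma^2$ and the conditional Lindeberg condition holds. The latter follows from the bound on fourth moments. □

## REFERENCES

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

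Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* **16** 1421–1427.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic, New York.

Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 475–530.

Hall, P. and Marron, J. S. (1987a). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* **15** 163–181.

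Hall, P. and Marron, J. S. (1987b). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* **4** 369–405.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

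van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Ann. Statist.* **20** 1647–1657.
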